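\documentclass{article}
\usepackage[letterpaper,top=2cm,bottom=2cm,left=3cm,right=3cm]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\QQ}{\mathbb Q}
\newcommand{\R}{\mathbb R}
\newcommand{\He}{\mathrm{He}}
\newcommand{\Tr}{\operatorname{Tr}}

\title{Overparametrization changes the exponent:\\ a width--sample law for learning from noisy gradients}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
How much data can be saved by making a neural network wider? For hard teachers we show that the saving is a power of the width, and we determine the power. The inputs are Gaussian in dimension $N$ and the teacher has generative exponent $k\ge3$. It is either a single-index model or a quadratic network with orthonormal nodes, observed through an arbitrary channel. For a student whose first layer has width $p\le c_0N$, the critical number of samples is
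\[
M_p=N^{k-1}/p^{(k-2)/2}.
\]
Online stochastic gradient descent on a quadratic student finds a teacher direction from $O(M_p)$ samples, using a loss adapted to the channel and, for odd $k$, one extra node. Conversely, when the sampling noise of the gradient is modelled as Gaussian, no one-pass method does better on any network with first-layer width $p$ and $O(pN)$ parameters. This holds for every depth, activation, loss and optimizer, with no limit on computation. The two bounds match up to a constant for even $k$ and up to $\log^kN$ for odd $k$. For even $k$ and $1\ll p\le N^{1-\varepsilon}$, the Hessian of the quadratic student at initialization, restricted to directions orthogonal to its weights, has a Baik--Ben Arous--P\'ech\'e (BBP) transition at an explicit multiple of $M_p$.
\end{abstract}

\section{Introduction}

Overparametrization is widely believed to make non-convex landscapes easier to descend, so that a wide student needs less data than a narrow one. Teacher--student models allow this belief to be tested. Annesi, Bocchi and Cammarota \cite{ABC} studied a quadratic student of width $p$ learning a quadratic teacher of width $p^*$. They computed the BBP transition \cite{BBP} at which the Hessian at initialization acquires an eigenvector correlated with the teacher. For large $p$ and a well chosen loss, it approaches the weak-recovery threshold of $p^*N/2$ samples (see \cite{MM} for $p^*=1$). They interpret width as an implicit average of the landscape, in analogy with the replicated gradient descent introduced for tensor PCA in \cite{BCR}.

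In phase retrieval such averaging can gain only a constant factor, and constant factors are also what is found for one-pass training \cite{AKLS}. In tensor PCA, explicit averaging gains a power of $N$. The analogy therefore suggests that width should matter much more for harder teachers. Hardness is measured by the generative exponent $k$ \cite{DPLB,DLB}, which is $2$ for phase retrieval. For $k\ge3$, online stochastic gradient descent (SGD) on a single node needs about $N^{k-1}$ samples \cite{BGJ}, whereas statistical-query and low-degree bounds place the limit of efficient algorithms at $N^{k/2}$ \cite{DPLB}. We ask how much of this gap is closed by a given width, and whether another architecture or optimizer could use that width better.

The endpoint $N^{k/2}$ has been reached, sometimes up to logarithms, in several ways. Among them are partial traces \cite{HSSS,DPLB}, smoothing of the loss \cite{DNGL}, and averaging over weight perturbations, which amounts to a width of about $N^{(k+1)/2}$ \cite{CWLYW}. Joshi et al.\ \cite{JKMS} showed that partial traces and smoothing succeed by exploiting the fluctuations of the input norm. Closest to our upper bound, Ding et al.\ \cite{DGLF} reached $\widetilde O(N^{\lceil k/2\rceil})$ in tensor PCA by normalized gradient ascent on a full $N\times N$ matrix started at the identity. On the negative side, there are lower bounds for SGD itself \cite{BGJ,BS}, for noisy gradient descent under symmetries \cite{AB}, for algorithms with little memory \cite{DH}, and for adaptive matrix--vector queries in PCA \cite{SER}. To our knowledge, none of these works determines the sample complexity as a function of the width.

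In this work we show that this function is $M_p=N^{k-1}/p^{(k-2)/2}$, for $p$ up to a small multiple of $N$ and up to logarithms when $k$ is odd. The main step is a lower bound, in a model where gradient noise is Gaussian, against all adaptive one-pass learners. It uses no complexity assumption. Its proof shows that what such a learner observes is close to a set of measurements of one spiked Wigner matrix, which stays below its BBP transition until the number of samples is about $M_p$. We then show that plain SGD on a quadratic student attains the bound for single-index and rotation-invariant teachers. For even $k$, the same scale is visible in the Hessian at initialization.

\section{The model}

\paragraph{The teacher.}
Inputs are $x\sim\mathcal N(0,I_N)$. The teacher nodes are the orthonormal columns of a uniformly random $U\in\R^{N\times p^*}$. The label $y\in\R$ is drawn from a channel that depends on $x$ only through $u=U^\top x$. The channel and $p^*$ are fixed as $N\to\infty$. We write $|\cdot|$ for Euclidean and Frobenius norms, and $\|\cdot\|$ for the operator norm.

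The \emph{generative exponent} $k$ is the least degree of a polynomial $q$ such that $\E[q(u)\mid y]$ is not constant. Throughout, $3\le k<\infty$. An example with $k=4$ is the one-bit phase retrieval problem $y=\mathbf 1\{a<|u|<b\}$, with $p^*=1$, $0<a<1<b$ and $ae^{-a^2/2}=be^{-b^2/2}$.

We call the teacher \emph{isotropic} if $p^*=1$, or if the channel depends on $u$ only through $|u|^2$. The second case is a quadratic network followed by an arbitrary channel, and there $k$ is even. For an isotropic teacher, put $q_0(u)=|u|^k$ if $k$ is even and $q_0(u)=u^k$ if $k$ is odd. We fix a bounded function $T$ with
\[
\E\,T(y)=0,\qquad \kappa:=\E[T(y)q_0(u)]>0 .
\]
The centered sign of $\E[q_0(u)\mid y]-\E q_0(u)$ is one such function.

\paragraph{Networks of width $p$.}
A network of width $p$ has first-layer weights $W\in\R^{p\times N}$ and at most $LpN$ further parameters $\vartheta$, where $L$ is fixed. Its loss on one sample is any function
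\[
\Lambda(Wx,\,y;\,W,\vartheta)
\]
whose gradient $f(x,y)$ with respect to $(W,\vartheta)$ is bounded by some polynomial in $|x|$. The only structural requirement is that the input enters through $Wx$.

\paragraph{The Gaussian gradient model.}
An exact gradient on a single sample reveals that sample. A lower bound against arbitrary optimizers therefore needs a model of the noise, and we use a Gaussian one, as in diffusion approximations of SGD. Let $P_U$ be the law of $(x,y)$ and $P_0$ the product of its marginals, with expectations $\E_U$ and $\E_0$. Each of the $M$ samples is replaced by an independent centered Gaussian process $\mathcal Z$ on $L^2(P_0)$, with $\E\,\mathcal Z(f)\mathcal Z(f')=\mathrm{Cov}_{P_0}(f,f')$. Evaluating a gradient $f$ on that sample returns
\begin{equation}\label{eq:oracle}
\E_Uf+\mathcal Z(f).
\end{equation}
The mean is the exact population gradient. The covariance is computed under $P_0$, so the noise itself carries no signal. Averaging $b$ such answers gives a mini-batch gradient of size $b$.

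A \emph{learner of width $p$} makes a sequence of evaluations and outputs a unit vector $\hat w$. Before each evaluation it may choose $\Lambda$, $W$ and $\vartheta$ as arbitrary, possibly randomized, functions of all previous answers. It is \emph{one-pass} if it uses each sample once.

\paragraph{The quadratic student.}
For the upper bounds we use the student of \cite{ABC}, with its output centered and scaled so that its fluctuations are of order one:
\[
z(x)=\frac{|Wx|^2-|W|^2}{\sqrt{2p}}.
\]
The rows of the initial matrix $W_0$ are independent and uniform on the unit sphere. Let $r=\lfloor k/2\rfloor$ and let $\phi$ be the monic Hermite polynomial of degree $r$. For even $k$ the loss is
\begin{equation}\label{eq:loss}
\ell_W(x,y)=-\sqrt{p/2}\;T(y)\,\phi(z(x)).
\end{equation}
If $q$ is a polynomial of degree $k$ with top homogeneous part $q_k$, then
\begin{equation}\label{eq:top}
\E_U[T(y)q(x)]=\E[T(y)\,q_k(Uu)].
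\end{equation}
Indeed, $x-Uu$ is independent of $(u,y)$, and all other terms have degree less than $k$ in $u$. For an isotropic teacher the population loss is therefore exactly
\begin{equation}\label{eq:pop}
\E_U\ell_W=-\gamma\,\Phi(WU),\qquad \Phi(m)=\E_\omega|m\omega|^k,\qquad \gamma=2^{-(r+1)/2}p^{(1-r)/2}\kappa ,
\end{equation}
where $\omega$ is uniform on the unit sphere of $\R^{p^*}$. For $p^*=1$ this is the population objective of \cite{DGLF}, evaluated at the rank-$p$ matrix $W^\top W$.

\section{Results}

Here we state the three results and explain where they come from. The proofs are in Appendices \ref{app:lower}, \ref{app:sgd} and \ref{app:bbp}.

\subsection{A lower bound for all networks of width $p$}

\begin{theorem}\label{thm:lower}
Consider any teacher of generative exponent $k\ge3$, isotropic or not. There is $c_0>0$ such that the following holds for every $1\le p\le c_0N$ and every one-pass learner of width $p$ in the Gaussian gradient model.
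\begin{itemize}
\item[(a)] Let $k$ be even and $\varepsilon>0$. There are $c,C>0$ such that, for large $N$ and $M\le cM_p$,
\[
\PP\big(|U^\top\hat w|^2>C/N\big)\le\varepsilon .
\]
\item[(b)] Let $k$ be odd. There are $c,C>0$ such that, for large $N$ and $M\le cM_p/\log^kN$,
\[
\PP\big(|U^\top\hat w|^2>C\sqrt p\,\log N/N\big)\le 1/N .
\]
\end{itemize}
The constants depend only on $k$, $p^*$, $L$ and, in (a), on $\varepsilon$. If each sample may be used $R$ times, the same statements hold with $(M,p)$ replaced by $(RM,Rp)$.
\end{theorem}

In case (a), the overlap has the same order as that of a random guess. When $Rp\le c_0N$, making $R$ passes lowers the bound by at most a factor $R^{k/2}$. In particular, $N^{o(1)}$ epochs of mini-batch or full-batch training leave the exponent unchanged.

The idea of the proof is as follows. To leading order, a population gradient is a polynomial of degree $k$ in $U$, and all but one of its $k$ factors are projected on the $p$ rows of $W$. We expand it in Hermite polynomials with respect to a Gaussian approximation of the current posterior. For even $k$, the quadratic part is a linear measurement of a rank-one spike. Its strength is small enough that all $M$ measurements fit inside a subcritical spiked Wigner matrix, whose posterior is again close to a Gaussian. The parts of higher degree carry a total information of order $M/M_p$. For odd $k$, the learner can acquire a small amount of linear information, which requires an additional argument.

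\subsection{Online SGD attains the bound}

We run SGD with a constant step size $\eta$ and one fresh sample per step. The parameters are $\eta$, an integer $M$ and a stopping level $K$.
\begin{itemize}
\item \emph{Even $k$.} Start at $W_0$ and descend the loss \eqref{eq:loss}. Stop as soon as the output variance $|W^\top W|^2/p$ reaches $K^4$. Return the top right singular vector $\hat w$ of $W$.
\item \emph{Odd $k$.} Freeze $W=W_0$ and add one node $v$, started at $0$. Take $M$ steps on the loss $-T(y)(v\cdot x)\phi(z)$. Then descend $-T(y)(v\cdot x)^k/k$ until $|v|\ge K$. Return $\hat w=v/|v|$.
\end{itemize}
The odd case is a finite-width version of the warm start by partial traces in \cite{DPLB}.

\begin{theorem}\label{thm:sgd}
Let the teacher be isotropic with $k\ge3$, and let $\varepsilon>0$. There are $K,\delta,C>0$ such that the following holds for large $N$ and every $1\le p\le N$. Take $M=\lceil CM_p\rceil$ and $\eta=\delta/\sqrt{MN}$. With probability at least $1-\varepsilon$, SGD stops within $2M$ samples and $|U^\top\hat w|^2\ge1-\varepsilon$. This holds both for true samples and in the Gaussian gradient model.
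\end{theorem}

To see the role of the width, note that $u_1^2$ enters $z$ with a coefficient $s$ of order $\sqrt p/N$ at initialization. The squared overlaps of the $p$ nodes add coherently, while the fluctuations of their outputs add only as $\sqrt p$. The curvature towards the teacher is of order $s^{(k-2)/2}$. It exceeds the noise level $\sqrt{N/M}$ when $M\gtrsim M_p$.

\paragraph{The width--sample law.}
Theorems \ref{thm:lower} and \ref{thm:sgd} determine the one-pass sample complexity of isotropic teachers in the Gaussian gradient model, for $2\le p\le c_0N$. It is $\Theta(M_p)$ for even $k$, and lies between $cM_p/\log^kN$ and $CM_p$ for odd $k$. Bounded widths give $N^{k-1}$ and widths proportional to $N$ give $N^{k/2}$. For $k/2<a<k-1$, the width needed to learn from $N^a$ samples is $N^{2(k-1-a)/(k-2)}$, up to logarithms. For $k=4$ the law reads $pM\asymp N^3$.

\subsection{BBP transition at initialization}

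Let $k=2r$ be even, and take $M$ true samples. Let $\mathcal H$ be the Hessian of $\sum_{\mu\le M}\ell_W(x^\mu,y^\mu)$ at $W_0$, restricted to the directions $V\in\R^{p\times N}$ with $VW_0^\top=0$. The discarded directions only mix the existing nodes. Define
\[
\nu=r\,(k-1)\,r!\;\E T^2,\qquad
\alpha_{\rm BBP}=\frac{2^r\,r!\,(p^*)^2\,\E T^2}{k(k-1)\,\kappa^2},\qquad
\psi(\theta)=\begin{cases}2,&\theta\le1,\\ \theta+1/\theta,&\theta>1.\end{cases}
\]

\begin{theorem}\label{thm:bbp}
Let the teacher be isotropic with even $k\ge4$. Suppose that $p\to\infty$, that $p\le N^{1-\varepsilon}$ for some $\varepsilon>0$, and that $M/M_p\to\alpha\in(0,\infty)$. Let $V$ be a unit eigenvector for the smallest eigenvalue of $\mathcal H$. Then, in probability,
\[
\frac{\lambda_{\min}(\mathcal H)}{\sqrt{\nu MN}}\to-\psi\big(\sqrt{\alpha/\alpha_{\rm BBP}}\big),
\qquad
|VU|^2\to\Big(1-\frac{\alpha_{\rm BBP}}{\alpha}\Big)_+ .
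\]
\end{theorem}

The theorem does not cover $k=2$. Still, inserting $k=2$ and $T=|u|^2-p^*$ in the formula gives $\alpha_{\rm BBP}=p^*/2$, the optimal large-width threshold of \cite{ABC}.

\section{Conclusion and Discussion}

We have measured the value of overparametrization for teachers that are harder than phase retrieval. Three conclusions follow for isotropic teachers.

\paragraph{Width changes the exponent.}
Multiplying the width of the quadratic student by $b$ divides the number of samples that SGD needs by $b^{(k-2)/2}$, until $p$ is of order $N$. This makes precise the analogy between width and landscape averaging proposed in \cite{ABC}.

\paragraph{Depth and optimizers cannot replace width.}
In the one-pass Gaussian gradient model, the quadratic student is optimal among all networks with first-layer width $p\le c_0N$ and $O(pN)$ parameters, up to logarithms for odd $k$. At $p=c_0N$ this gives an unconditional lower bound at the conjectured computational threshold $N^{k/2}$.

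\paragraph{The Hessian at initialization has the right scale.}
For even $k$ and the widths of Theorem \ref{thm:bbp}, the transition at a random point lies within a constant factor of the threshold for all such learners, however they move afterwards.

\medskip
The results have limits. Theorem \ref{thm:lower} concerns the noise model \eqref{eq:oracle}, and does not constrain methods that extract individual samples from exact gradients. The losses in Theorems \ref{thm:sgd} and \ref{thm:bbp} use knowledge of the channel. We do not know whether the logarithm for odd $k$ can be removed, or whether $M_p$ is attainable for teachers that are not isotropic.

\appendix

\section{Derivation of the lower bound}\label{app:lower}

Put $\lambda=\sqrt p$, $d=(L+1)pN$ and $n=Np^*$. Constants $c,C$ may change from line to line, $N$ is large, and $M\le N^k$. We write $\He_j(x)$ for the Hermite tensor of order $j$. Thus $\E\langle\Theta,\He_j(g)\rangle^2=j!\,|\Theta|^2$ for a standard Gaussian $g$ and a symmetric tensor $\Theta$. For a linear map $D$, $|D|$ is its Hilbert--Schmidt norm.

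Let $\Xi\in\R^{N\times p^*}$ have independent standard Gaussian entries, and let $\xi\in\R^n$ be its vectorization. We realize the teacher as $U=N^{-1/2}\Xi S$, where $S=(\Xi^\top\Xi/N)^{-1/2}$. Standard concentration gives
\begin{equation}\label{eq:S}
\PP\big(\|S-I\|^2>Cs/N\big)\le e^{-s}\qquad(1\le s\le cN).
\end{equation}
It therefore suffices to bound $|\Xi^\top\hat w|^2/N$.

\subsection{What a gradient measures}

For a subspace $E\subset\R^N$ with projection $P_E$, let $\mathcal A_E$ be the space of functions of polynomial growth of the form
\[
f_0(P_Ex,y)+f_1(P_Ex,y)\cdot x .
\]
Every entry of a gradient lies in $\mathcal A_E$, with $E$ the row space of $W$. Center these entries and orthonormalize them in $L^2(P_0)$. This loses nothing: an element of $\mathcal A_E$ that vanishes $P_0$-a.s.\ also vanishes $P_U$-a.s., unless $E$ intersects the teacher subspace nontrivially. The latter has probability zero, since by induction the posterior of $\xi$ has a density.

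After fixing its internal randomness, we may thus describe the learner as follows. In round $t\le M$ it chooses a subspace $E_t$ of dimension at most $p$, and a vector $e_t$ of at most $d$ centered orthonormal functions in $\mathcal A_{E_t}$. It observes
\[
Y_t=\mu_t+Z_t,\qquad \mu_t=\E_Ue_t,
\]
where $Z_t$ is a fresh standard Gaussian vector.

If a sample is used $R$ times, we orthogonalize each new gradient against those already evaluated on that sample. The resulting functions have fresh noise. They lie in $\mathcal A_E$, where $E$ is the sum of at most $R$ row spaces. This gives the same description with $(RM,Rp)$ in place of $(M,p)$, so the last assertion of Theorem \ref{thm:lower} will follow from the others.

Fix a round, and let $Q=I_{p^*}\otimes P_E$, a projection of rank at most $pp^*$ on $\R^n$. An \emph{elementary polynomial} of degree $j$ is a map
\[
F(\xi)=N^{-j/2}D\big[(Q\xi)^{\otimes(j-1)}\otimes\xi\big],\qquad D:(\R^n)^{\otimes j}\to\R^d\text{ linear},\quad\|D\|\le1 .
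\]
Let $J=\lceil k\log_2N\rceil$.

\begin{lemma}\label{lem:exp}
There is $\delta_0>0$ such that, whenever $\|S-I\|\le1/2$ and $|Q\xi|^2\le\delta_0N$,
\[
|\mu-F^*(\xi)|\le C\|S-I\|\,\mathcal F_k(\xi)+\sum_{k<j\le J}C^j\mathcal F_j(\xi)+CN^{-k}.
\]
Here $F^*$ is a constant times an elementary polynomial of degree $k$, and $\mathcal F_j$ is the average of the norms of $(p^*)^{2j}$ elementary polynomials of degree $j$. All these polynomials are determined by the query.
\end{lemma}

\begin{proof}
For $\mathbf l\in[p^*]^j$ let $\zeta_{\mathbf l}(y)=\E[\He_j(u)_{\mathbf l}\mid y]/\sqrt{j!}$. It has $L^2$ norm at most one, and vanishes for $1\le j<k$. We claim that
\begin{equation}\label{eq:series}
\mu=\sum_{j\ge k}\ \sum_{\mathbf l\in[p^*]^j}D_{\mathbf l}[U_{l_1}\otimes\dots\otimes U_{l_j}],
\qquad
D_{\mathbf l}[\Theta]=\frac{\E_0\big[e\,\zeta_{\mathbf l}(y)\langle\Theta,\He_j(x)\rangle\big]}{\sqrt{j!}},
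\end{equation}
where $U_l$ is the $l$-th column of $U$. Bessel's inequality gives $\|D_{\mathbf l}\|\le1$. Since $e$ is affine along $E^\perp$, the map $D_{\mathbf l}$ kills every product with two factors in $E^\perp$. Splitting each factor along $E\oplus E^\perp$ therefore leaves $j+1$ terms, each with at least $j-1$ factors in $E$.

We have $\|P_EU\|\le2\sqrt{\delta_0}$. For small $\delta_0$, the functions paired with $e$ in these remaining terms form a convergent series in $L^2(P_0)$. The identity \eqref{eq:series}, with $\E_0e$ added on the right, holds when $e\in\mathcal A_E$ is a polynomial in $x$ times a bounded function of $y$: it is then the Hermite expansion of the conditional expectation of that polynomial given $u$. Both sides integrate $e$ against signed measures with exponential moments in $x$. So they agree on the functions $b(y)e^{i\omega\cdot P_Ex}(v_0+v\cdot x)$ with $b$ bounded, and hence on all of $\mathcal A_E$. This proves the claim.

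Substituting $U=N^{-1/2}\Xi S$ gives
\[
\mu=\sum_{j\ge k}(j+1)\sum_{\mathbf l,\mathbf l'\in[p^*]^j}(S^{\otimes j})_{\mathbf l'\mathbf l}\,F_{\mathbf l\mathbf l'}(\xi),
\]
with each $F_{\mathbf l\mathbf l'}$ elementary. Let $F^*$ be the term $j=k$ with $S$ replaced by $I$. Since $|F_{\mathbf l\mathbf l'}|\le C\delta_0^{(j-1)/2}$, the terms with $j>J$ add up to at most $C2^{-J}$ if $\delta_0$ is small.
\end{proof}

\begin{lemma}\label{lem:chaos}
Let $\xi=\Sigma^{1/2}g$, with $g$ standard Gaussian and $I/2\preceq\Sigma\preceq2I$. An elementary polynomial of degree $j$ decomposes as $F=\sum_iF_i$, over $i\le j$ of the same parity as $j$. Here $F_i=D_i[\He_i(g)]$ with $D_i$ symmetric, and
\[
\|D_i\|^2\le(Cj)^jN^{-j}\lambda^{j-i},\qquad
\E|F_i|^2\le(Cj)^jN^{-j}\lambda^{j-i}\min(pN,N^i).
\]
Consequently $\E|F|^2\le(Cj)^jN^{1-j}p^{\lfloor j/2\rfloor}$.
\end{lemma}

\begin{proof}
By Wick's formula, $F_i$ is a sum over the ways of forming $(j-i)/2$ pairs among the $j$ factors. There are at most $2^jj^{(j-i)/2}$ of them. Each pair contributes $Q\Sigma Q$ or $Q\Sigma$, whose Frobenius norm is at most $C\lambda$. Thus $\|D_i\|^2\le C^jj^{j-i}N^{-j}\lambda^{j-i}$. Finally, $\E|F_i|^2=i!\,|D_i|^2$ and $D_i$ has rank at most $\min(d,n^i)$.
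\end{proof}

\subsection{Comparison with a spiked Wigner matrix}

Fix $\beta>0$ such that $\tau=M\beta n$ is below a small absolute constant. Suppose that in round $t$ we choose, from the past, a vector $a_t$ and a linear map $A_t$ on $n\times n$ matrices with $\|A_t\|^2\le\beta$. Put $A_t'=(\beta I-A_t^*A_t)^{1/2}$. We add to the history an observation that the learner does not use,
\[
Y_t'=A_t'[\xi\xi^\top]+Z_t',
\]
where $Z_t'$ is a fresh standard Gaussian matrix. Let $\PP$ be the joint law of $\xi$ and this history. The \emph{reference law} $\QQ$ is defined in the same way, except that
\[
Y_t=a_t+A_t[\xi\xi^\top]+Z_t .
\]
The two means differ by the residual $\rho_t=\mu_t-a_t-A_t[\xi\xi^\top]$. Define also
\[
G_t=\sum_{s\le t}\big(A_s^*(Y_s-a_s)+A_s'Y_s'\big).
\]

\begin{lemma}\label{lem:ref}
If $\|G_t\|\le1/4$, the $\QQ$-conditional law of $\xi$ given $t$ rounds is at most $2\,\mathcal N(0,\Sigma_t)$ as a measure. Here $\Sigma_t$ is determined by the history, and $I/2\preceq\Sigma_t\preceq2I$. Moreover, if $c_0$ is small, the event
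\[
\mathcal G_0=\big\{\|S-I\|\le1/2,\ \text{ and }\ \|G_t\|\le1/4,\ |Q_t\xi|^2\le\delta_0N\text{ for all }t\big\}
\]
has $\QQ$-probability at least $1-e^{-cN}$.
\end{lemma}

\begin{proof}
Since $A_s^*A_s+A_s'^2=\beta I$, the conditional density is proportional to
\[
\exp\Big(-\tfrac12|\xi|^2+\xi^\top G_t\xi-\tfrac{t\beta}2|\xi|^4\Big).
\]
Put $\Sigma_t^{-1}=(1+2t\beta b)I-G_t-G_t^\top$. By the intermediate value theorem we can choose $b\in[0,2n]$ with $b=\Tr\Sigma_t$, and then $I/2\preceq\Sigma_t\preceq2I$. Relative to $\mathcal N(0,\Sigma_t)$, the density is proportional to $\exp(-\frac{t\beta}2(|\xi|^2-b)^2)\le1$. By Jensen's inequality, the normalizing constant is at least $\exp(-t\beta\Tr\Sigma_t^2)\ge e^{-4\tau}\ge1/2$.

Under $\QQ$, the increment of $G_t$ is $\beta\xi\xi^\top+A_t^*Z_t+A_t'Z_t'$. Its noise has covariance $\beta I$ whatever the past. So $G_t-t\beta\xi\xi^\top$ has independent $\mathcal N(0,t\beta)$ entries, and $\|G_t\|\le2\tau+3\sqrt\tau\le1/4$ outside probability $e^{-cN}$. The bound on $|Q_t\xi|$ follows from the first assertion and Gaussian concentration, because $Q_t$ is determined by the past and has rank at most $c_0p^*N$. We conclude by \eqref{eq:S} and a union bound over $t$.
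\end{proof}

When $\|G_t\|>1/4$ we set $\Sigma_t=I$. The next lemma is a truncated second moment bound, in the spirit of \cite{SER}.

\begin{lemma}\label{lem:change}
Let $\sigma\le M+1$ be a random round such that $\{\sigma=t\}$ is determined by $\xi$ and the first $t-1$ rounds. Suppose that $\sum_{t<\sigma}|\rho_t|^2\le h$ always. If the event $\mathcal E$ is determined by $\xi$ and the rounds before $\sigma$, then $\PP(\mathcal E)^2\le e^h\,\QQ(\mathcal E)$.
\end{lemma}

\begin{proof}
The likelihood ratio of the stopped process is $\exp\sum_{t<\sigma}(\rho_t\cdot Z_t-|\rho_t|^2/2)$, where $Z_t$ is the noise under $\QQ$. Its square is at most $e^h\exp\sum_{t<\sigma}(2\rho_t\cdot Z_t-2|\rho_t|^2)$, which has $\QQ$-mean $e^h$. Apply Cauchy--Schwarz.
\end{proof}

\subsection{Even exponents}

Decompose $F_t^*$ by Lemma \ref{lem:chaos}, with $\Sigma=\Sigma_{t-1}$. Let $a_t+A_t[\xi\xi^\top]$ be the sum of its components of orders $0$ and $2$. We may take
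\[
\beta=CN^{-k}\lambda^{k-2}=\frac C{NM_p},
\]
so $\tau\le CM/M_p$ is small.

Let $s\ge1$ be a constant, and let $\mathcal G=\mathcal G_0\cap\{\|S-I\|^2\le Cs/N\}$. We bound $\E_\QQ[|\rho_t|^2\mathbf 1_{\mathcal G}]$ using Lemmas \ref{lem:exp}--\ref{lem:ref}. Up to constants, the contributions are as follows.
\begin{itemize}
\item The components of $F_t^*$ of order at least $4$ give $N^{-k}\lambda^{k-4}pN=1/M_p$.
\item The term containing $S-I$ gives $(s/N)N^{1-k}p^{k/2}\le s/M_p$.
\item Degree $k+1$ gives $N^{-k}p^{k/2}\le1/M_p$.
\item Degree $j\in[k+2,J]$ gives at most $(Cj)^jN^{-(j-k-2)/2}/M_p$. These bounds decrease geometrically, because $J=O(\log N)$.
\end{itemize}
By Minkowski's inequality, $\E_\QQ[|\rho_t|^2\mathbf 1_{\mathcal G}]\le Cs/M_p$. Lemma \ref{lem:ref} also gives $\E_\QQ[|\Xi^\top\hat w|^2\mathbf 1_{\mathcal G}]\le4p^*$.

Let $\mathcal E$ be the event that $\sum_t|\rho_t|^2>1$ or $|\Xi^\top\hat w|^2>s$. Markov's inequality yields
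\[
\QQ(\mathcal E)\le e^{-cN}+e^{-s}+CsM/M_p+4p^*/s .
\]
This is as small as we wish if we first take $s$ large and then $M/M_p$ small. Let $\sigma$ be the first $t$ with $\sum_{t'\le t}|\rho_{t'}|^2>1$, or $M+1$ if there is none. Lemma \ref{lem:change} with $h=1$ proves Theorem \ref{thm:lower}(a). \qed

\subsection{Odd exponents}

Now $\sum_t|\rho_t|^2$ can be as large as $\sqrt p$, so we need estimates with exponentially small failure probability. Let $B=C_1\lambda\log N$, with $C_1$ a large constant. Then $p\le B^2\le CN\log^2N$ and $B=o(N)$.

We use Lata{\l}a's inequality \cite[Theorem 1]{Lat}. For a tensor $A$, independent standard Gaussian vectors $g_0,\dots,g_l$ and $q\ge2$, it states that
\[
\|\langle A,g_0\otimes\dots\otimes g_l\rangle\|_{L^q}\le C_l\sum_{\mathcal P}q^{\#\mathcal P/2}\sup_{|\Theta_I|\le1}\Big\langle A,\bigotimes_{I\in\mathcal P}\Theta_I\Big\rangle .
\]
The sum runs over the partitions $\mathcal P$ of $\{0,\dots,l\}$, and $\Theta_I$ is a tensor on the slots in $I$.

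\begin{lemma}\label{lem:tail}
Let $D$ be a symmetric linear map from $l$-tensors to $\R^d$, and let $g$ be standard Gaussian on a subspace of $\R^n$. With probability at least $1-e^{-B}$,
\[
|D[\He_l(g)]|^2\le C_l\big(\|D\|^2NB^{l-1}+\Delta B^{l-2}\big).
\]
Here $\Delta=0$ for $l\le1$. For $l\ge2$, $\Delta$ is the supremum of $|D[x_1\otimes\dots\otimes x_{l-2}\otimes\cdot\,]|^2$ over unit vectors $x_i$ in the subspace.
\end{lemma}

\begin{proof}
The case $l=0$ is trivial. Otherwise write $g=(g_1+\dots+g_l)/\sqrt l$, so that $\He_l(g)=l^{l/2}\,\E[g_1\otimes\dots\otimes g_l\mid g]$. By Jensen's inequality it suffices to bound the moments of $F=D[g_1\otimes\dots\otimes g_l]$. We have $\|g_0\cdot F\|_{L^B}\ge c\sqrt B\,\|F\|_{L^B}$. So Lata{\l}a's inequality bounds $\|F\|_{L^B}^2$ by a constant times the largest value of
\[
B^b\,|D[\Theta_1\otimes\dots\otimes\Theta_b\otimes\cdot\,]|^2,\qquad|\Theta_i|\le1 .
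\]
With no free slot this is at most $B^l\|D\|^2$. With one free slot it is at most $B^{l-1}n\|D\|^2$. If $b\le l-3$ it is at most $B^{l-3}d\|D\|^2$. In the only remaining case, $b=l-2$, two slots are free and all the $\Theta_i$ are vectors. Markov's inequality finishes the proof.
\end{proof}

Always $\Delta\le d\|D\|^2$. In the setting of Lemma \ref{lem:chaos}, an elementary polynomial of degree $j\le k+3$ thus satisfies $|F|^2\le CN^{1-j}B^j$ outside probability $Ce^{-B}$. For $k+4\le j\le J$, hypercontractivity gives instead $\|F\|_{L^B}^2\le(Cj)^jN^{1-j}pB^j$. The sum of these higher terms in Lemma \ref{lem:exp} therefore has squared $L^B$ norm at most $CN^{-3-k}pB^{k+4}\le N^{1-k}B^{k-1}$. Use also \eqref{eq:S} with $s=B$, and Lemma \ref{lem:ref}. Under any reference law, outside probability $CMe^{-B}$, we obtain
\begin{equation}\label{eq:higher}
|\mu_t-F_t^*(\xi)|^2\le CN^{1-k}B^{k-1}\log^2N\qquad\text{for all }t .
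\end{equation}

The next lemma says that $F_t^*$ is close to a quadratic form once a few coordinates of $\xi$ are known.

\begin{lemma}\label{lem:quad}
In the setting of Lemma \ref{lem:chaos}, let $F$ have odd degree $k$. There is $\Gamma\succeq0$ with $\Tr\Gamma\le\lambda$ and the following property. For every $v$ with $|v|^2\le12B$, there are $a$ and $A$ with $\|A\|^2\le CN^{-k}B^{k-2}$ such that, outside probability $Ce^{-B}$,
\[
|F(\xi)-a-A[\xi\xi^\top]|^2\le CN^{1-k}B^{k-2}\big(B+(\xi-v)^\top\Gamma(\xi-v)\big).
\]
\end{lemma}

\begin{proof}
It suffices to treat each component $D[\He_i(g)]$ separately, in the variables $g$ and $v'=\Sigma^{-1/2}v$. The resulting matrices $\Gamma$ can then be averaged, conjugated by $\Sigma^{-1/2}$ and halved. By Lemma \ref{lem:chaos}, we may normalize $\|D\|\le1$ and prove the two bounds with $N^{-k}B^{k-2}$ replaced by $B^{i-2}$. For $i=1$, take $a=0$, $A=0$, $\Gamma=0$ and use Lemma \ref{lem:tail}.

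Let $i\ge3$, and define $x^\top\Gamma x=(\lambda/d)\,|D[x\otimes\cdot\,]|^2$. Then $\Tr\Gamma\le\lambda$ and
\begin{equation}\label{eq:gamma}
|D[x\otimes\cdot\,]|^2\le CNB\,x^\top\Gamma x .
\end{equation}
Let $H$ be spanned by the eigenvectors of $\Gamma$ with eigenvalue at least $1$, so $\dim H\le\lambda$. Write $g=g_H+g_\perp$. With Hermite tensors taken in the respective subspaces,
\[
D[\He_i(g)]=\sum_{l=0}^i\binom il D\big[\He_{i-l}(g_H)\otimes\He_l(g_\perp)\big].
\]
Outside probability $e^{-B}$ we have $|g_H|^2\le CB$, and hence $|\He_j(g_H)|^2\le CB^j$ for $j\le i$. Condition on such a $g_H$, and apply Lemma \ref{lem:tail} to each term as a function of $g_\perp$. For $l\ge3$, \eqref{eq:gamma} gives $\Delta\le CB^{i-l}NB$. So each term with $l\ne2$ has squared norm at most $CNB^{i-1}$.

From the term $l=2$ subtract $\binom i2D[\He_{i-2}(v'_H)\otimes\He_2(g_\perp)]$. This expression has the form $a+A[\xi\xi^\top]$ with $\|A\|^2\le CB^{i-2}$. With $w=g_H-v'_H$, the coefficient of the difference is a constant times
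\[
\int_0^1D\big[w\otimes\He_{i-3}(v'_H+sw)\otimes\cdot\,\big]\,ds .
\]
Its squared operator norm is at most $CB^{i-2}$. By \eqref{eq:gamma}, its squared Hilbert--Schmidt norm is at most $CNB^{i-2}w^\top\Gamma w$. Since $H$ is invariant under $\Gamma$, we have $w^\top\Gamma w\le(g-v')^\top\Gamma(g-v')$. Lemma \ref{lem:tail} completes the proof.
\end{proof}

\paragraph{Guessing the important coordinates.}
Let $\Gamma_t$ be the matrix given by Lemma \ref{lem:quad} for $F_t^*$ and $\Sigma_{t-1}$. We maintain an orthonormal list $b_1,b_2,\dots$, initially empty. At the start of round $t$, as long as some unit vector $b$ orthogonal to the list satisfies $\sum_{s\le t}b^\top\Gamma_sb\ge M$, we append one such vector. Since $\sum_s\Tr\Gamma_s\le M\lambda$, the list never has more than $\lambda$ entries. Let $\Pi_t$ be the projection on its span in round $t$, and put
\[
\bar\Gamma=\frac1M\sum_{t\le M}\Pi_t^\perp\Gamma_t\Pi_t^\perp .
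\]

Then $\Tr\bar\Gamma\le\lambda$, and we claim that $\|\bar\Gamma\|\le C\log^2N$. Write $\bar\Gamma=\mathcal T^*\mathcal T$, where $\mathcal Tx=(M^{-1/2}\Gamma_t^{1/2}\Pi_t^\perp x)_t$. Group the rounds into row blocks according to the length $j$ of the list. Take as column blocks $i=1,2,\dots$ the vectors $b_i$, followed by the complement of the final list. The block $(j,i)$ vanishes unless $j<i$. By construction of the list, each corner $\{j\le j_0<i\}$ has norm at most $1$. Dyadic splitting writes the triangle $\{j<i\}$ as a union of $O(\log N)$ families of rectangles. Within a family the rectangles have disjoint rows and disjoint columns, and each lies in a corner. So $\|\mathcal T\|\le C\log N$, as claimed.

A \emph{guess} is a vector $\omega\in(N^{-1}\mathbb Z)^{\lfloor\lambda\rfloor}$ with $|\omega|^2\le12B$. There are at most $N^{3\lambda}$ guesses. For a fixed guess, let $v_t=\sum_i\omega_ib_i$, summed over the list in round $t$. Choose $a_t$ and $A_t$ by Lemma \ref{lem:quad} with $v=v_t$. This defines a reference law $\QQ^\omega$ with $\beta=CN^{-k}B^{k-2}$, and $\tau\le C(M/M_p)\log^{k-2}N$ is small. Call the guess \emph{accurate} in round $t$ if $|\omega_i-b_i\cdot\xi|\le1/N$ for every current entry of the list. In that case it was accurate in all earlier rounds, and
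\[
(\xi-v_t)^\top\Gamma_t(\xi-v_t)\le2\,\xi^\top\Pi_t^\perp\Gamma_t\Pi_t^\perp\xi+2 .
\]

By Lemma \ref{lem:ref} and Gaussian concentration, there is an event $\mathcal G$ of $\QQ^\omega$-probability at least $1-CMe^{-B}$ on which \eqref{eq:higher} holds, the bound of Lemma \ref{lem:quad} holds in every round, and
\[
\xi^\top\bar\Gamma\xi\le CB\log^2N,\qquad|\Pi_M\xi|^2\le12B,\qquad|\Xi^\top\hat w|^2\le12B .
\]
The last three bounds use the conditional law after round $M$. On $\mathcal G$, accuracy in round $t$ implies
\begin{equation}\label{eq:budget}
\sum_{s\le t}|\rho_s|^2\le CMN^{1-k}B^{k-1}\log^2N\le B/2,
\end{equation}
provided that $M\le cM_p/\log^kN$ with $c$ small in terms of $C_1$.

Let $\sigma$ be the first round $t$ in which the guess is inaccurate or $\sum_{s\le t}|\rho_s|^2>B/2$. Put $\sigma=M+1$ if there is none. Let $\mathcal E_\omega$ be the event that one of the following occurs:
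\begin{itemize}
\item $\sigma\le M$ and the guess is accurate in round $\sigma$;
\item $\sigma\le M$ and $|\Pi_\sigma\xi|^2>12B$;
\item $\sigma=M+1$ and $|\Xi^\top\hat w|^2>12B$.
\end{itemize}
By \eqref{eq:budget}, this event is disjoint from $\mathcal G$. Lemma \ref{lem:change} gives $\PP(\mathcal E_\omega)^2\le CMe^{-B/2}$.

\paragraph{Union over the guesses.}
Realize the true process for all guesses with the same $\xi$, $Z_t$ and $Z_t'$. The learner's queries and output do not depend on the guess. Given a realization, we build a guess one entry at a time. This is possible because $b_i$ depends on the guess only through $\omega_1,\dots,\omega_{i-1}$. If $\sum_{i'\le i}(b_{i'}\cdot\xi)^2\le12B$, let $\omega_i$ be $b_i\cdot\xi$ rounded towards zero to the grid. Set all other entries to zero.

For this guess, inaccuracy in round $t$ forces $|\Pi_t\xi|^2>12B$. Hence $|\Xi^\top\hat w|^2>12B$ implies that $\mathcal E_\omega$ occurs. For large $C_1$ we conclude that
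\[
\PP\big(|\Xi^\top\hat w|^2>12B\big)\le N^{3\lambda}\big(CN^ke^{-B/2}\big)^{1/2}\le\frac1{2N}.
\]
Together with \eqref{eq:S}, this proves Theorem \ref{thm:lower}(b). \qed

\section{Analysis of online SGD}\label{app:sgd}

Constants may now depend on the channel and on $\varepsilon$. We choose $K$ large, then $\delta$ small, and finally $M/M_p$ large. Each of the finitely many estimates below is made to fail with probability at most $\varepsilon/10$.

We use one deterministic fact. Suppose that $x_t\ge x_*+a\sum_{s<t}x_s^{k-1}$, with $x_*,a>0$. The right side passes from $2^ix_*$ to $2^{i+1}x_*$ within $1+a^{-1}(2^ix_*)^{2-k}$ steps. Since $k\ge3$, the sequence exceeds $N^Cx_*$ within
\begin{equation}\label{eq:blow}
O\big(\log N+a^{-1}x_*^{2-k}\big)\quad\text{steps}.
\end{equation}

Let $\|W\|_4=|W^\top W|^{1/2}$ be the Schatten $4$-norm. Since $\E\|W_0\|_4^4\le2p$, we may assume the first of the bounds
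\begin{equation}\label{eq:init}
\|W_0\|_4\le C_0p^{1/4},\qquad|W_0U|\ge c\sqrt{p/N}.
\end{equation}
For the second, note that each row has overlap at least $2c/\sqrt N$ with probability close to one. By Markov's inequality, so do at least half of the rows.

\paragraph{Even $k$.}
Let $\sigma$ be the first time at which $\|W_t\|_4\ge Kp^{1/4}$, and put $m_t=W_tU$. The negative gradient is $X=T(y)\phi'(z)\,W(xx^\top-I)$. By \eqref{eq:pop},
\[
W_{t+1}=W_t+\eta\gamma\nabla\Phi(m_t)U^\top+\eta\Delta_t,
\]
where $\Delta_t$ is the centered gradient noise.

Before $\sigma$, we have $|W|^2\le K^2p$, and $z$ is a centered Gaussian quadratic form of variance at most $K^4$. So $T\phi'(z)$ has bounded moments of every order. H\"older's inequality gives
\[
\E XX^\top\preceq C_KN\,WW^\top,\qquad\E X^\top X\preceq C_K\,p\,I_N,\qquad\E\|X\|_4^4\le C_KN^2p^2 .
\]
The same bounds hold for $\Delta_t$. In particular, both of its second moment matrices have Frobenius norm at most $C_KN\sqrt p$. We used only that $T$ is bounded and $x$ is Gaussian, so the second moment bounds also hold under $P_0$. The fourth moment bound then holds in the Gaussian gradient model too, since $\E\Tr G^4\le3\Tr(\E G^2)^2$ for a centered symmetric Gaussian matrix $G$.

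For symmetric matrices,
\[
\Tr(A+G)^4\le\Tr A^4+4\Tr A^3G+8\Tr A^2G^2+3\Tr G^4 .
\]
Apply this to the symmetric dilation of the martingale $\mathcal M_t=\eta\sum_{s<t\wedge\sigma}\Delta_s$, and sum over $t$. The quantity $e=\max_{t\le M}\E\|\mathcal M_t\|_4^4$ satisfies
\[
e\le C_K\big(\delta^2\sqrt{pe}+\delta^4p^2/M\big).
\]
As $M\ge p$, this gives $e\le C_K\delta^4p$. The drift has no component orthogonal to the teacher. For small $\delta$ we may therefore assume that
\begin{equation}\label{eq:perp}
\|W_{\sigma\wedge M}(I-UU^\top)\|_4\le(C_0+1)p^{1/4}.
\end{equation}

Let $\hat m_t=m_t/|m_t|$, or any unit matrix if $m_t=0$. Convexity of the norm, homogeneity of $\Phi$, and the bound $\Phi(m)\ge(|m|^2/p^*)^r$ give
\[
|m_{t+1}|\ge|m_t|+c\eta\gamma|m_t|^{k-1}+\eta\langle\hat m_t,\Delta_tU\rangle .
\]
Before $\sigma$, the last term has conditional variance at most $C_K\eta^2\|W_t\|^2\le C_K\eta^2\sqrt p$. By Doob's inequality, its partial sums up to $\sigma\wedge M$ are at most $C_K\delta p^{1/4}/\sqrt N\le|m_0|/2$ in absolute value.

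So \eqref{eq:blow} applies to $|m_t|$ with $x_*=c\sqrt{p/N}$ and $a=c\eta\gamma$. Before $\sigma$ we have $|m_t|\le CKp^{1/4}$. Since $\gamma x_*^{k-2}\ge c\sqrt{N/M_p}$,
\[
\sigma\wedge M\le C\log N+C\delta^{-1}\sqrt{MM_p}<M
\]
when $M/M_p$ is large. Thus SGD stops in time.

The matrix $W_\sigma UU^\top$ has rank at most $p^*$, so \eqref{eq:perp} gives $\|W_\sigma\|\ge(K-C_0-1)(p/p^*)^{1/4}$. The top right singular vector then satisfies
\[
|(I-UU^\top)\hat w|\le\frac{\|W_\sigma(I-UU^\top)\|}{\|W_\sigma\|}\le\frac{(C_0+1)(p^*)^{1/4}}{K-C_0-1},
\]
which is at most $\sqrt\varepsilon$ for large $K$.

\paragraph{Odd $k$.}
Here $p^*=1$. Put $b_t=v_t\cdot U$ and $x_*=(\sqrt p/N)^{1/2}$. By \eqref{eq:init}, $s=|W_0U|^2/\sqrt{2p}\ge cx_*^2$. By \eqref{eq:top}, the mean negative gradient is $\kappa s^rU$ in the first phase and $\kappa b_t^{k-1}U$ in the second.

In both phases, until stopping, the gradient is $x$ times a scalar with bounded moments. By Doob's inequality, the accumulated noise has norm at most $C_K\delta\le1$, and its component along $U$ is at most $C_K\delta/\sqrt N\le x_*$.

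The drift accumulated in the first phase is
\[
\eta M\kappa s^r\ge c\delta\sqrt{M/M_p}\;x_*\ge2x_* .
\]
In the second phase we therefore have $b_t\ge x_*+\eta\kappa\sum_{t'<t}b_{t'}^{k-1}$. Since $x_*^{k-2}=\sqrt{N/M_p}$, \eqref{eq:blow} shows that this phase ends within $C\log N+C\delta^{-1}\sqrt{MM_p}<M$ steps. At that time $|v|\ge K$, while the component of $v$ orthogonal to $U$ has norm at most $1$. This proves Theorem \ref{thm:sgd}. \qed

\section{Derivation of the BBP transition}\label{app:bbp}

We use the following consequence of \cite[Theorems 2.2 and 2.4]{BCSH}; the second of these theorems is due to \cite{BH}. Let $X$ be a symmetric matrix of size $D$, equal to its mean plus a sum of independent centered matrices of norm at most $R_0$. Put
\[
\sigma^2=\|\E(X-\E X)^2\|,\qquad\sigma_*^2=\sup_{|a|=|b|=1}\mathrm{Var}\langle a,Xb\rangle,\qquad v^2=\|\mathrm{Cov}(X)\| .
\]
Let $\E X+\sum_iA_ig_i$ be the Gaussian matrix with the same mean and covariance. Let $X_{\rm free}=\E X\otimes1+\sum_iA_i\otimes s_i$, where the $s_i$ are free semicircular variables. With probability at least $1-(D+1)e^{-t}$, the spectra of $X$ and $X_{\rm free}$ are within Hausdorff distance
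\begin{equation}\label{eq:free}
C\big((v\sigma)^{1/2}\log^{3/4}D+\sigma_*t^{1/2}+R_0^{1/3}\sigma^{2/3}t^{2/3}+R_0t\big).
\end{equation}

Write $W=W_0$, $m=WU$ and $h=Wx$. Since $1\ll p\ll N$, we have $\|WW^\top-I\|\to0$ and $(N/p)\,m^\top m\to I$ in probability. We condition on $W$ and $U$ with these properties. Let $\tilde x$ be the component of $x$ orthogonal to the rows of $W$. It is independent of $h$. On the directions under consideration,
\[
-\nabla^2\ell_W=Y+\sqrt{2/p}\;T\phi''(z)\,hh^\top\otimes I,
\]
where
\[
Y=F\otimes(\tilde x\tilde x^\top-I),\qquad F=T\big(\phi'(z)I+\sqrt{2/p}\;\phi''(z)\,hh^\top\big).
\]
The term added to $Y$ has mean zero, because it is $T$ times a polynomial of degree $k-2$. Summed over the samples and divided by $\sqrt{MN}$, its $p\times p$ factor has mean squared Frobenius norm $O(p/N)$. So it suffices to study $X=(\nu MN)^{-1/2}\sum_\mu Y^\mu$.

\paragraph{Mean.}
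Let $P$ be the operator that projects each row of $V$ on the span of the components of the teacher nodes orthogonal to the rows of $W$. It has rank $pp^*$, and $\langle V,PV\rangle=|VU|^2+o(1)$ uniformly over unit $V$. By \eqref{eq:pop}, $\langle V,\E Y\,V\rangle=\gamma\nabla^2\Phi(m)[VU,VU]$, so $\E X=P\,\E X\,P$. By Cauchy--Schwarz,
\[
0\le\nabla^2\Phi(m)[\Theta,\Theta]\le k(k-1)\,\E_\omega|m\omega|^{k-2}|\Theta\omega|^2,
\]
with equality on the right at $\Theta=m$. Hence
\[
\lambda_{\max}(\E Y)=(1+o(1))\,\gamma\,\frac{k(k-1)}{p^*}\Big(\frac pN\Big)^{r-1}.
\]
Inserting the values of $\gamma$ and $\nu$ gives $\lambda_{\max}(\E X)\to\theta:=\sqrt{\alpha/\alpha_{\rm BBP}}$.

\paragraph{Variance.}
For unit $V$ we have $\langle V,Y^2V\rangle=(|\tilde x|^2-2)|FVx|^2+|FV|^2$. The variables $z$, $|Vx|$, $h\cdot Vx$ and $|FV|$ have bounded moments, and $|\tilde x|^2/N$ and $|h|^2/p$ tend to $1$ in every $L^q$. So, uniformly in $V$,
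\[
N^{-1}\langle V,\E Y^2\,V\rangle=\E\,T^2\big[\phi'(z)^2|Vx|^2+2\phi''(z)^2(h\cdot Vx)^2\big]+o(1).
\]
Since $|m|\to0$, replacing $h$ by $h-mu$ throughout the bracket changes the right side by $o(1)$. The vector $h-mu$ is a function of $x-Uu$, so the bracket becomes a polynomial of degree two in $u$. As $k>2$, the factor $\E T^2$ then splits off, and we can undo the replacement.

Now $Vx$ is independent of $h$. Also, uniformly over unit $a$, the pair $(z,a\cdot h)$ converges with all its moments to two independent standard Gaussians. For a standard Gaussian argument, $\E\phi'^2=r\cdot r!$ and $\E\phi''^2=r(r-1)\,r!$. The right side thus tends to $\nu$, and
\[
\|\E(X-\E X)^2-I\|\to0 .
\]

\paragraph{Error parameters.}
For unit $V$ and $V'$, the variable $\langle V,YV'\rangle$ is bounded in $L^2$. So $\sigma_*^2\le C/N$.

For $|A|=1$ we have $\E\langle A,\phi'I+\sqrt{2/p}\,\phi''hh^\top\rangle^2\le Cp$. Since $T$ is bounded and $\tilde x$ is independent of $h$, it follows that $v^2\le Cp/N$.

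Finally, $\|Y\|/(\sqrt pN)$ has bounded moments of every order, and $M\ge cN^3/p$. So each summand of $X$ has norm $O(p/N)=O(N^{-\varepsilon})$ in every $L^q$. Discard the summands of norm larger than $N^{-\varepsilon/2}$. With probability tending to one, none is discarded, and the mean and covariance change by less than any inverse power of $N$. We may thus take $R_0=2N^{-\varepsilon/2}$. With $t=3\log N$ and $D\le N^2$, the bound \eqref{eq:free} is $o(1)$. The same is true for $X+sP$, for each fixed $s$.

\paragraph{Outlier eigenvalue.}
The last two steps are variants of \cite[Theorems 2.7 and 2.9]{BCSH}. Realize $s_i=l_i+l_i^*$ with creation operators on the full Fock space, and put $\mathcal L=\sum_iA_i\otimes l_i$. Then
\[
\mathcal L^*\mathcal L=\sum_iA_i^2\otimes1=I+o(1),\qquad
\|P\mathcal L\|^2=\Big\|\sum_iA_iPA_i\Big\|\le pp^*\sigma_*^2=o(1).
\]
So $\mathcal L$ is within $o(1)$ of an isometry $\mathcal V$ with $P\mathcal V=0$, namely the polar part of $(I-P)\mathcal L$.

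The subspaces $\mathcal V^j(\operatorname{range}P)$, for $j\ge0$, are mutually orthogonal. On their sum, $\E X+sP+\mathcal V+\mathcal V^*$ is a direct sum of adjacency operators of the half-line. Each has a potential $a$ at the first site, where $a$ runs over the eigenvalues of $\E X+sP$ on the range of $P$. The top of the spectrum of such an operator is $\psi(a)$, the eigenvector for $a>1$ being $(a^{-j})_{j\ge0}$. On the orthogonal complement the norm is at most $2$. Therefore, in probability,
\[
\lambda_{\max}\big(-\mathcal H/\sqrt{\nu MN}+sP\big)\to\psi(\theta+s).
\]
Taking $s=0$ gives the eigenvalue in Theorem \ref{thm:bbp}.

\paragraph{Overlap.}
The left side above is convex in $s$, and $\langle V,PV\rangle$ is a subgradient at $s=0$. It lies between the difference quotients at $-s$ and $s$. Since $\psi$ is differentiable, letting $N\to\infty$ and then $s\to0$ gives
\[
|VU|^2\to\psi'(\theta)=(1-\theta^{-2})_+ .
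\]
This proves Theorem \ref{thm:bbp}. \qed

\end{document}
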